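\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{A Note on the Limits of Three-File, Three-User Coded Caching\\ with Distinct Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded caching with $N=K=3$ is studied when the three users request distinct files. In this system, the outer bound computed by Tian in 2015 leaves a gap for $1<M<5/3$. We show that $3M+4R\geq 7$ whenever the placement or the delivery is linear, the other phase being arbitrary. This determines the tradeoff of such codes for all $M\geq 1$. For unrestricted codes we obtain an infinite family of weaker bounds, which shows that the corner point $(7/6,5/6)$ of Tian's outer bound is not achievable.
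\end{abstract}

\section{Introduction}

In the caching problem of Maddah-Ali and Niesen \cite{MN}, a server holds $N$ files, and each of $K$ users fills a cache of size $M$ before the requests are known. The server then answers all the requests by one multicast message of rate $R$. For $N=K=3$, Tian \cite{TianNote} used a computational approach to find the outer bound
\begin{gather}
3M+R\geq 3,\quad 6M+3R\geq 8,\quad M+R\geq 2,\nonumber\\
12M+18R\geq 29,\quad 3M+6R\geq 8,\quad M+3R\geq 3. \label{eqn:old}
\end{gather}
He later replaced the fourth and fifth inequalities by $2M+3R\geq 5$, which settles the range $M\geq1$ when all $27$ demands must be served \cite{TianSym}. Subsequent work on this case has concentrated on $M<1$, where linear codes were studied in \cite{TianSym,FT} and their tradeoff was found by Cao and Xu \cite{CaoXu}.

The two replaced inequalities have a problem of their own. They already hold when only the six demands with three distinct requests must be served, whereas $2M+3R\geq5$ does not: a code of Vijith Kumar, Rai and Jacob \cite{KRJ} serves these six demands at $(M,R)=(5/3,1/2)$. Systems with such restricted demands were compared by Shao, G\'omez-Vilardeb\'o, Zhang and Tian \cite{Shao}. For distinct demands, (\ref{eqn:old}) is tight at $M=1$ and for $M\geq 5/3$. In between, the best inner bound known to us is the segment $3M+4R=7$ joining $(1,1)$ and $(5/3,1/2)$. The best outer bound known to us is still (\ref{eqn:old}), which has a corner at $(7/6,5/6)$. The question is thus how far $12M+18R\geq29$ can be improved without resorting to repeated requests.

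In this note we show that it can be improved all the way to the inner bound if either one of the two phases is linear. We also show that it can be strictly improved, though by a small amount, with no assumption on the code. The first result rests on an inequality for two subspaces and two arbitrary functions, and the second on the non-Shannon inequalities of Mat\'u\v{s} \cite{Matus}. No computation is needed to check either proof.

\section{Improved Outer Bounds for $N=K=3$ with Distinct Demands}
\label{sec:main}

The three files are independent and uniform on $\mathbb{F}_q^F$, where $q$ and $F$ are arbitrary. Entropies are measured in units of $F\log q$, so that each file has unit size. A \emph{code} consists of three cache contents and six messages, one message for each demand with distinct requests. All of them are deterministic functions of the files. Each cache has entropy at most $M$, each message has entropy at most $R$, and each user can recover the requested file from its cache and the message. The code has \emph{linear placement} if the three caches are $\mathbb{F}_q$-linear functions of the files, and \emph{linear delivery} if the six messages are. Decoders are always unrestricted.

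\begin{theorem}
\label{thm:linear}
For $N=K=3$ with distinct demands, every code with linear placement, and every code with linear delivery, satisfies
\begin{align}
3M+4R\geq 7. \label{eqn:linear}
\end{align}
For $1\leq M\leq 3$, the infimum of $R$ over either class of codes is
\begin{align}
\max\left\{\frac{7-3M}{4},\ \frac{8-3M}{6},\ \frac{3-M}{3}\right\}. \label{eqn:tradeoff}
\end{align}
\end{theorem}

\begin{theorem}
\label{thm:general}
For $N=K=3$ with distinct demands, every code satisfies
\begin{align}
(2k^2+18k+9)(M+R-2)+(7k+5)R\geq 6k+4,\qquad k=1,2,\ldots. \label{eqn:general}
\end{align}
In particular $53M+72R\geq122$, so that $(7/6,5/6)$ is not in the closure of the set of achievable pairs. Every pair of this closure on the line $M+R=2$ has $M\leq 8/7$.
\end{theorem}

The family (\ref{eqn:general}) is strictly stronger than (\ref{eqn:old}) for every $M\in(8/7,6/5]$: take $k$ large when $M\leq 7/6$, and $k=3$ otherwise. Table \ref{tab:values} compares the bounds at $M=7/6$, where (\ref{eqn:old}) is farthest from (\ref{eqn:tradeoff}). Both theorems are new only for distinct demands, since with all $27$ demands even (\ref{eqn:linear}) is the sum of the known bounds $M+R\geq2$ and $2M+3R\geq5$.

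\begin{table}[ht]
\centering
\caption{The rate at $M=7/6$.}
\label{tab:values}
\begin{tabular}{|l|l|l|l|}
\hline
Demands & Codes & Rate & Source\\\hline
distinct & all & $\geq 5/6\approx0.8333$ & \cite{TianNote}\\
distinct & all & $\geq 395/472\approx0.8369$ & Theorem \ref{thm:general}, $k=6$\\
distinct & linear placement or linear delivery & $=7/8=0.875$ & Theorem \ref{thm:linear}\\
all & all & $=8/9\approx0.8889$ & \cite{MN,TianSym}\\\hline
\end{tabular}
\end{table}

The theorems remain true when a vanishing probability of error is allowed. Suppose that, with probability $\epsilon$, some user errs under some demand. Append to every message a symbol that equals the three files on this event and is constant otherwise. The new code has no errors and the same placement, and its rate is larger by at most $3\epsilon$ plus the normalized binary entropy of $\epsilon$. To preserve linear delivery, append the symbol to the caches instead.

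The rate (\ref{eqn:tradeoff}) is achieved by space sharing among known codes that are linear in both phases. The points $(1,1)$, $(2,1/3)$ and $(3,0)$ are from \cite{MN}. The point $(5/3,1/2)$ is from \cite{KRJ}, and its code can be described as follows. Split each file $W$ into halves $W',W''$. The second user stores every $W''$ and the third user stores every $W'$. The first user stores every $W'-W''$, together with the sum of the three halves $W'$. When the users request $A,B,C$ in this order, the server sends $B'+C''$. The second and third users decode at once. The first user obtains $B'+C'$, then $A'$, and then $A''$. The cache sizes are $2,3/2,3/2$, and rotating the roles of the users makes them all $5/3$. It remains to prove the outer bounds.

\section{Symmetry and the Entropy Terms}
\label{sec:symmetry}

As in \cite{TianSym}, we use the symmetry in both the users and the files. A \emph{labeling} names the users $1,2,3$ and the files $A,B,C$, each in some order. Given a labeling, $Z_i$ is the cache of user $i$, and
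\begin{align*}
X&=\text{the message sent when users $1,2,3$ request $A,B,C$},\\
Y&=\text{the message sent when users $1,2,3$ request $A,C,B$}.
\end{align*}
We write $\av{\cdot}$ for the average over the $36$ labelings. Two expressions that differ by a relabeling have the same average, so the code itself need not be symmetric. Table \ref{tab:terms} lists the averages that we need, with the relabeled forms that occur below.

\begin{table}[ht]
\centering
\caption{The averaged terms. Expressions in the same row have the same average.}
\label{tab:terms}
\begin{tabular}{|c|l|l|}
\hline
Term & Average of & Relabeled forms\\\hline
$z_1$ & $H(Z_1|A)$ & any cache, given any file\\
$z_2$ & $H(Z_1|A,B)$ & any cache, given any two files\\
$x_1$ & $H(X|A)$ & any message, given any file\\
$x_2$ & $H(X|A,B)$ & any message, given any two files\\
$u$ & $H(Z_1,X|A)$ & $H(Z_1,Y|A)$, $H(Z_3,X|C)$, $H(Z_2,Y|C)$\\
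$v$ & $H(Z_1,X|A,B)$ & $H(Z_2,X|A,B)$, $H(Z_1,Y|A,B)$,\\
 & & $H(Z_1,X|A,C)$, $H(Z_1,Y|A,C)$\\
$t$ & $H(Z_1,Z_2,X|A,B)$ & $H(Z_2,Z_3,X|B,C)$\\
$p$ & $H(X,Y|A,B)$ & $H(X,Y|A,C)$\\
$s$ & $I(Z_2;Z_1,X,Y|A)$ & \\\hline
\end{tabular}
\end{table}

The following lemma collects the Shannon-type part of the argument. Steps of this kind are standard. For instance, (\ref{eqn:s}) is the proof of $M+R\geq2$ in \cite{TianNote} with one slack term retained.

\begin{lemma}
\label{lem:shannon}
Every code satisfies
\begin{align}
u&\leq M+R-1,\qquad x_1\leq R, \label{eqn:MR}\\
s&\leq 2u-2, \label{eqn:s}\\
v&\leq z_1+x_1-1, \label{eqn:v}\\
p&\leq 2v-z_2\leq u+x_1-1, \label{eqn:p}\\
z_1&\leq t+u-1, \label{eqn:z}\\
t&\leq p+2u-2, \label{eqn:t}\\
x_2+t&\leq 2v, \label{eqn:x}\\
3v&\geq 2. \label{eqn:3v}
\end{align}
\end{lemma}

\begin{proof}
For (\ref{eqn:MR}), note that $M+R\geq H(Z_1,X)=1+H(Z_1,X|A)$ and $R\geq H(X|A)$.

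Since $(Z_2,X,Y)$ determines $B$ and $C$, submodularity gives
\begin{align*}
2u\geq\av{H(Z_1|A)+H(Z_1,X,Y|A)}=\av{H(Z_2|A)+H(Z_1,X,Y|A)}=2+s,
\end{align*}
which is (\ref{eqn:s}). Inequality (\ref{eqn:v}) is the average of
\begin{align*}
H(Z_2|A)+H(X|A)\geq H(Z_2,X|A)=1+H(Z_2,X|A,B).
\end{align*}
The first half of (\ref{eqn:p}) is the average of
\begin{align*}
H(X,Y|A,C)\leq H(Z_1|A,C)+H(X|Z_1,A,C)+H(Y|Z_1,A,C).
\end{align*}
For the second half, $H(X|Z_1,A,B)\leq H(X|Z_1,A)$ gives $v-z_2\leq u-z_1$, to which we add (\ref{eqn:v}). Next,
\begin{align*}
z_1+u=\av{H(Z_1,Z_2,X|A)+I(Z_2;Z_1,X|A)}\leq 1+t+s,
\end{align*}
and (\ref{eqn:z}) follows from (\ref{eqn:s}). For (\ref{eqn:t}), write
\begin{align*}
H(Z_3,X|C)+H(Z_2,Y|C)&=H(Z_2,Z_3,X,Y|C)+I(Z_3,X;Z_2,Y|C)\\
&\geq 1+H(Z_2,Z_3,X|B,C)+I(Z_3;Z_2|X,Y,C)\\
&\stackrel{(a)}{\geq} 1+H(Z_2,Z_3,X|B,C)+H(B|X,Y,C)\\
&\stackrel{(b)}{\geq} 2+H(Z_2,Z_3,X|B,C)-H(X,Y|A,C).
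\end{align*}
Here (a) holds because each of $(Z_2,X)$ and $(Z_3,Y)$ determines $B$, and (b) follows by conditioning on $A$. The average is $2u\geq 2+t-p$.

Inequality (\ref{eqn:x}) is submodularity for $(Z_1,X)$ and $(Z_2,X)$ given $(A,B)$. Submodularity for $(Z_1,Z_2,X)$ and $(Z_1,Y)$ given $(A,B)$ yields $t+v\geq 1+z_2$, because $(Z_2,Y)$ determines $C$. Also $z_2+x_2\geq1$, because $(Z_3,X)$ determines $C$. Adding these two inequalities to (\ref{eqn:x}) gives (\ref{eqn:3v}).
\end{proof}

The lemma confirms that the last three inequalities of (\ref{eqn:old}) need only distinct demands. By (\ref{eqn:v}), (\ref{eqn:z}), (\ref{eqn:t}) and (\ref{eqn:p}), in this order,
\begin{align}
v\leq t+u+x_1-2\leq p+3u+x_1-4\leq 4u+2x_1-5. \label{eqn:vchain}
\end{align}
With (\ref{eqn:3v}) this gives $12u+6x_1\geq17$, and hence $12M+18R\geq29$. User $1$ recovers $A$ and $B$ from $X$ and the message for the demand $(B,A,C)$. Therefore $M+2R\geq2+v$, and (\ref{eqn:3v}) gives $3M+6R\geq8$. Finally, user $1$ recovers all the files from three messages, so $M+3R\geq3$. To finish the proof of Theorem \ref{thm:linear}, only (\ref{eqn:linear}) is left.

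\section{From Subspaces to the Inequality $3M+4R\geq7$}
\label{sec:linear}

We shall show that linearity of either phase allows $t$ to be replaced by $1$ in (\ref{eqn:t}). Converse proofs for linear caching codes, such as \cite{CaoXu}, use the existence of common information for linear functions \cite{HRSV}. Our sums of subspaces play the same role, but they are formed from one phase only.

Fix a labeling. Let $\cA$ and $\cB$ be the spaces in which $A$ and $B$ take values, let $V=\cA\oplus\cB$, and let $\pi:V\to\cB$ be the projection. Dimensions are divided by $F$, so that $\dim V=2$. For a subspace $S\subseteq V$, let $[S]$ be the random coset $(A,B)+S$. Then $H([S]|C)=2-\dim S$, and the pair $([S],[T])$ is equivalent to $[S\cap T]$. For any function $f$ of the three files, put
\begin{align*}
h_f(S)=H(f|[S],C).
\end{align*}
This function has three properties.
\begin{enumerate}
\item[(P1)] It is nonnegative and nondecreasing in $S$, and $h_f(\{0\})=0$.
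\item[(P2)] It is submodular: $h_f(S)+h_f(T)\geq h_f(S+T)+h_f(S\cap T)$. Indeed, $[S]$ and $[T]$ are independent given $([S+T],C)$, by the dimension formula. Hence
\begin{align*}
h_f(S+T)-h_f(S)&=I(f;[S]\,|\,[S+T],C)\leq I(f,[T];[S]\,|\,[S+T],C)\\
&=I(f;[S]\,|\,[T],C)=h_f(T)-h_f(S\cap T).
\end{align*}
\item[(P3)] If $(f,[L],C)$ determines $B$, then $h_f(S)=\dim\pi(S)+h_f(S\cap\cA)$ for every subspace $S\subseteq L$. Indeed, $(f,[S],C)$ then determines $B$, so $h_f(S)=H(B|[S],C)+H(f|[S],B,C)$, and $B$ is equivalent to $[\cA]$.
\end{enumerate}

\begin{lemma}
\label{lem:key}
Let $L,L'$ be subspaces of $V$, and let $f,f'$ be arbitrary functions of the files such that each of $(f,[L],C)$ and $(f',[L'],C)$ determines $B$. Put
\begin{align*}
E=L\cap L'\cap\cB,\qquad G=L\cap L'\cap\cA,\qquad \Delta(S)=\dim S-h_f(S)-h_{f'}(S).
\end{align*}
Then for every subspace $T\subseteq\cB$,
\begin{align}
H(f',[L]\,|\,C)+H(f,[L']\,|\,C)\geq 2+\dim E+\Delta(T)-\Delta(G). \label{eqn:key}
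\end{align}
\end{lemma}

\begin{proof}
Write $h=h_f$ and $h'=h_{f'}$, and define
\begin{align*}
D=L\cap L',\qquad S=T\cap(L+L'),\qquad P=L\cap(L'+S),\qquad P'=L'\cap(L+S).
\end{align*}
Directly from these definitions,
\begin{align}
D\subseteq P\cap P',\qquad P'\subseteq P+S,\qquad P\subseteq P'+S,\qquad S\subseteq P+P'. \label{eqn:incl}
\end{align}
For example, an element of $P'$ has the form $\ell+\sigma$ with $\ell\in L$ and $\sigma\in S$, and then $\ell\in L'+S$, so $\ell\in P$. Likewise, if $\sigma=\ell+\ell'$ with $\sigma\in S$, $\ell\in L$ and $\ell'\in L'$, then $\ell\in P$ and $\ell'\in P'$. Now
\begin{align*}
h'(L)+h'(T)&\geq h'(P)+h'(S)\\
&\stackrel{(a)}{\geq} h'(P+S)+h'(P\cap S)\\
&\stackrel{(b)}{\geq} h'(P')+h'(E\cap S)\\
&\stackrel{(c)}{\geq} \dim\pi(P')+h'(G)+\dim(E\cap S).
\end{align*}
Step (a) is (P2), and (b) uses (P1) and (\ref{eqn:incl}). Step (c) applies (P3) to the subspaces $P'$ and $E\cap S$ of $L'$, using $G\subseteq P'\cap\cA$ and $E\cap S\subseteq\cB$. Exchanging the primed and unprimed objects, and dropping the last term, we also have
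\begin{align*}
h(L')+h(T)\geq \dim\pi(P)+h(G).
\end{align*}
The subspaces $S$ and $E$ lie in $\cB$. Thus (\ref{eqn:incl}) shows that $\pi(P)+\pi(P')$ contains $S+E$, and that $\pi(P)\cap\pi(P')$ contains $\pi(D)$. It follows that
\begin{align*}
\dim\pi(P)+\dim\pi(P')+\dim(E\cap S)&\geq \dim S+\dim E+\dim D-\dim G\\
&\geq \dim T+\dim L+\dim L'-2+\dim E-\dim G,
\end{align*}
where we used $\dim S\geq\dim T+\dim(L+L')-2$. Adding the last three displays gives
\begin{align*}
h'(L)+h(L')\geq \dim L+\dim L'-2+\dim E+\Delta(T)-\Delta(G).
\end{align*}
The left side of (\ref{eqn:key}) equals $h'(L)+h(L')+4-\dim L-\dim L'$, which completes the proof.
\end{proof}

The term $\Delta(G)$ concerns the file $A$. In each application it is canceled, after averaging, by a term that concerns the file $B$.

\begin{proof}[Proof of Theorem \ref{thm:linear}]
For a linear function $U$ of the files, let $\ker U\subseteq V$ be the kernel of its restriction to $C=0$. Then $(U,C)$ is equivalent to $([\ker U],C)$. Recall that each of $(Z_2,X)$ and $(Z_3,Y)$ determines $B$. In both cases below, the left side of (\ref{eqn:key}) is $H(Z_3,X|C)+H(Z_2,Y|C)$, whose average is $2u$.

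\emph{Linear placement.} Take
\begin{align*}
L=\ker Z_2,\quad L'=\ker Z_3,\quad f=X,\quad f'=Y,\quad T=\cB\cap\ker Z_1.
\end{align*}
We have $\dim E=1-H(Z_2,Z_3|A,C)$ and $\Delta(G)\leq\dim G=1-H(Z_2,Z_3|B,C)$, so $\av{\Delta(G)}\leq\av{\dim E}$. Moreover $([T],C)$ is equivalent to $(Z_1,A,C)$, and therefore
\begin{align*}
\av{\Delta(T)}=\av{1-H(Z_1|A,C)-H(X|Z_1,A,C)-H(Y|Z_1,A,C)}=1-(2v-z_2).
\end{align*}
The average of (\ref{eqn:key}) gives $2u\geq3-(2v-z_2)$.

\emph{Linear delivery.} Let $\tilde X$ and $\tilde Y$ be the messages for the demands $(B,A,C)$ and $(B,C,A)$. Take
\begin{align*}
L=\ker X,\quad L'=\ker Y,\quad f=Z_2,\quad f'=Z_3,\quad T=\cB\cap\ker\tilde X\cap\ker\tilde Y.
\end{align*}
Exchanging the names $A$ and $B$ turns $G$ into $T$ and does not affect $Z_2$, $Z_3$ or $C$. Hence $\av{\Delta(T)}=\av{\Delta(G)}$. Since $\dim E=1-H(X,Y|A,C)$, the average of (\ref{eqn:key}) gives $2u\geq3-p$.

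In either case (\ref{eqn:p}) yields $2u\geq4-u-x_1$. By (\ref{eqn:MR}),
\begin{align*}
3(M+R-1)+R\geq 3u+x_1\geq4,
\end{align*}
which is (\ref{eqn:linear}). The other two outer bounds in (\ref{eqn:tradeoff}) were verified in Section \ref{sec:symmetry}, and achievability in Section \ref{sec:main}.
\end{proof}

\section{From Conditional Copies to Bounds for All Codes}
\label{sec:general}

Without linearity the subspaces above are not available. We use instead the following inequalities of Mat\'u\v{s} \cite{Matus}, of which the case $k=1$ is due to Zhang and Yeung \cite{ZY}. A proof by their method of conditional copies is included for completeness. In this lemma alone, $X,Y,B,C$ are arbitrary random variables on finite sets.

\begin{lemma}[Mat\'u\v{s}]
\label{lem:matus}
Let $\delta=I(B;X|Y)+I(B;Y|X)$. For every integer $k\geq1$,
\begin{align*}
I(X;Y)\leq\Big(1+\frac1k\Big)I(X;Y|B)+I(X;Y|C)+I(B;C)+\frac{k+1}{2}\,\delta.
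\end{align*}
\end{lemma}

\begin{proof}
Given $(X,Y)$, let $B_1,\ldots,B_k$ be distributed as $B$, independently of each other and of $(B,C)$. Write $B^j=(B_1,\ldots,B_j)$. For $U\in\{B,C\}$,
\begin{align*}
I(B^j;X|Y,U)\leq H(B^j|Y)-H(B^j|X,Y)\leq jI(B;X|Y),
\end{align*}
and the same holds with $X$ and $Y$ exchanged. Consequently
\begin{align}
I(B^j;X,Y|U)\leq I(X;Y|U)+I(B^j;X|Y,U)+I(B^j;Y|X,U)\leq I(X;Y|U)+j\delta. \label{eqn:copy}
\end{align}
Let $d_j=I(B;X,Y|B^j)$, so that $d_0=I(X;Y)-I(X;Y|B)+\delta$. By (\ref{eqn:copy}) with $U=C$,
\begin{align*}
d_0-d_j=I(B;B^j)\leq I(B;C)+I(B^j;X,Y|C)\leq I(B;C)+I(X;Y|C)+j\delta.
\end{align*}
By exchangeability, $d_j=I(B_j;X,Y|B,B^{j-1})$ for $j\geq1$. Thus (\ref{eqn:copy}) with $U=B$ gives
\begin{align*}
d_1+\cdots+d_k=I(B^k;X,Y|B)\leq I(X;Y|B)+k\delta.
\end{align*}
Sum the bound on $d_0-d_j$ over $j=1,\ldots,k$, add the last inequality, and divide by $k$.
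\end{proof}

We apply the lemma to the two messages $X$ and $Y$, conditioned on the file $A$ that user $1$ requests in both. For this choice $\delta$ vanishes on the line $M+R=2$, so that a large $k$ costs little near this line.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Define
\begin{align*}
J&=\av{I(X;Y|A,B)}=\av{I(X;Y|A,C)}=2x_2-p,\\
\eta&=\av{I(B;Y|X,A)}=\av{I(B;X|Y,A)}.
\end{align*}
The two forms of $\eta$ agree because exchanging users $2$ and $3$ exchanges $X$ and $Y$. Since $(Z_2,X)$ determines $B$, we have $I(B;Y|X,A)\leq I(Z_2;Y|X,A)\leq I(Z_2;Z_1,X,Y|A)$. By (\ref{eqn:s}),
\begin{align}
\eta\leq 2u-2. \label{eqn:eta}
\end{align}
Apply Lemma \ref{lem:matus} given each value of $A$, and average over $A$ and over the labelings. We have $I(B;C|A)=0$ and
\begin{align*}
\av{I(X;Y|A)-I(X;Y|A,B)}=\av{I(B;X|A)-I(B;X|Y,A)}=x_1-x_2-\eta,
\end{align*}
so the result is
\begin{align}
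k(x_1-x_2)\leq(k+1)J+k(k+2)\eta. \label{eqn:applied}
\end{align}

It remains to bound $x_2$ and $J$. By (\ref{eqn:x}), the first inequality of (\ref{eqn:vchain}), and (\ref{eqn:t}),
\begin{align*}
x_2\leq 2v-t\leq t+2u+2x_1-4\leq p+4u+2x_1-6.
\end{align*}
Together with (\ref{eqn:p}), this gives
\begin{align}
x_2\leq5u+3x_1-7,\qquad J=x_2+(x_2-p)\leq 9u+5x_1-13. \label{eqn:J}
\end{align}
Substituting (\ref{eqn:eta}) and (\ref{eqn:J}) into (\ref{eqn:applied}), we obtain
\begin{align*}
k(7-5u-2x_1)\leq(k+1)(9u+5x_1-13)+k(k+2)(2u-2),
\end{align*}
that is,
\begin{align*}
(2k^2+18k+9)(u-1)+(7k+5)x_1\geq 6k+4.
\end{align*}
Now (\ref{eqn:MR}) gives (\ref{eqn:general}).

For $k=2$ the bound reads $53M+72R\geq122$, and its left side equals $122-1/6$ at $(7/6,5/6)$. On the line $M+R=2$ the bound reads $R\geq(6k+4)/(7k+5)$. Letting $k\to\infty$ gives $R\geq6/7$, and thus $M\leq8/7$.
\end{proof}

\section{Conclusion}

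For $N=K=3$ with distinct demands, the inequality $12M+18R\geq29$ can be replaced by $3M+4R\geq7$ when the placement or the delivery is linear, and the resulting outer bound is exact for such codes when $M\geq1$. For unrestricted codes the corner $(7/6,5/6)$ is excluded, but we have not determined the tradeoff for $1<M<5/3$. Any code that improves on space sharing between $(1,1)$ and $(5/3,1/2)$ must be nonlinear in both phases, and whether such a code exists remains open.

\end{document}
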